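# Large deviations in the free energy of multi-species Ising spin glasses, beyond the Legendre transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a full large deviation principle, with an explicit rate function, for the free energy of every Gaussian multi-species Ising spin glass with polynomial covariance, in zero field and at any positive temperature. No convexity is assumed, so odd $p$-spin and bipartite models are included. Up to a threshold level the rate function is the Legendre transform of a Parisi-type formula; this part uses the free energy formula of Chen, Issa and Mourrat. Beyond the threshold it is given by a replica-symmetric formula in which the overlap is optimized *after* the number of replicas. Strictly inside the high-temperature phase of any such model, the rate function has a finite jump and is not the Legendre transform of the moments. For the Sherrington–Kirkpatrick model at $T>1$ the jump is $(T^2-T^{-2})/4-\ln T$, and the interval of forbidden free energies predicted by Parisi and Rizzo does not exist.

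## I. Introduction

The free energy of a mean-field spin glass takes nearly the same value in almost all samples. Samples with a different value are at least exponentially rare, and the problem is to find the exponent. Parisi and Rizzo [1] studied it for the Sherrington–Kirkpatrick (SK) model at all temperatures. They computed the moments $\mathbb EZ^n$ by the replica method and took a Legendre transform in $n$. This leaves three questions.

- A Legendre transform gives only the convex envelope of a rate function. Above the critical temperature the moments have a first-order transition in $n$, and [1] concluded that a whole interval of free energies is superexponentially unlikely. The moments alone cannot decide whether this is so.
- The saddle point equation has further solutions, which never dominate the moments. It is not clear whether they describe anything.
- When the covariance is not convex, as in the bipartite model, Guerra's interpolation has no sign. One then needs another rule to select a saddle point.

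Most rigorous work concerns the range reached by the moments. Talagrand [2] computed them for one-species models with convex covariance. Fractional moments give the upper deviations of the ground state [3]. They also give those of the free energy, up to the level conjugate to $n=1$ [4, 5]. The exponent $6/5$ and its constant, predicted in [1], were obtained in [6] and [5]. For one species, Pei [7] showed that the free energy and the maximum of the generalized Thouless–Anderson–Palmer (TAP) functional have the same large deviations. For non-convex multi-species models, the typical free energy was identified only recently, by Chen, Issa and Mourrat [8].

Here we determine the whole rate function for all zero-field Gaussian multi-species Ising models with polynomial covariance (Theorem 1). The main work concerns the levels beyond $n=1$. There the Legendre transform optimizes the overlap at fixed $n$, whereas the true rate function takes the two extrema in the opposite order. Strictly inside the high-temperature phase the two answers always differ (Theorem 7). In the SK model at $T>1$, the discarded solutions fill the predicted gap (Theorem 8).

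Several tools come from earlier work. The reduction to a TAP functional uses the uniform concentration of replicated bands [9, 10], combined with Ramsey's theorem as in [7]; see also [11]. The convexity in the number of replicas is that of Auffinger and Chen [12], in the control form of [13]. The differential inequality in Appendix A is modelled on Talagrand's proof of the Parisi formula [14]. What is new is to use the TAP maximum as a test between the original and the planted disorder. We then show that optimality of the overlap forces a Slepian-type bound on this maximum to be sharp. That bound needs no convexity.

Section II states the main theorem. Sections III and IV prove it above and below the threshold. Section V treats high temperature, Section VI the moments, and Section VII concludes. Appendix A proves the sharpness estimate, and Appendix B a monotonicity property of the SK saddle points.

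## II. Sample Complexity

Split the $N$ sites into species $V_1,\dots,V_S$, with $|V_s|/N\to\alpha_s>0$. The overlap $R(m,m')\in\mathbb R^S$ has components $|V_s|^{-1}\sum_{i\in V_s}m_im_i'$. On $\mathbb R^S$ we use the scalar product $u\cdot v=\sum_s\alpha_su_sv_s$, with its norm and its gradient. For $r\in\mathbb R^S$ and $i\in V_s$ we write $r_i=r_s$. The letters $z,z_i$ denote independent standard Gaussians.

Throughout, $\xi$ is a nonzero polynomial on $\mathbb R^S$ with nonnegative coefficients and no terms of degree $0$ or $1$. The Hamiltonian $H$ is the centered Gaussian polynomial on $\mathbb R^N$ with covariance $N\xi(R(m,m'))$. The temperature is included in $\xi$. Set

$$Z=2^{-N}\sum_{\sigma\in\{\pm1\}^N}e^{H(\sigma)-N\xi(\mathbf 1)/2},\qquad F=\frac1N\ln Z,$$

so that $\mathbb EZ=1$. We write $\ell=\ln\cosh$, and $\ell^*$ for its convex conjugate on $[-1,1]$.

The replica-symmetric potential is

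$$\phi(n,q,r)=\sum_s\alpha_s\psi(n,r_s)+\kappa_n\big(\xi(q)-r\cdot q\big),$$

where $\psi(n,r)=\ln\mathbb E\cosh^n(\sqrt r z)-nr/2$ and $\kappa_n=n(n-1)/2$. Define

$$I_+(x)=\min_{q\in[0,1]^S}\ \sup_{n\ge1,\ r\in\mathbb R_+^S}\big[nx-\phi(n,q,r)\big],\qquad x_1=\sup\{x:I_+(x)=x\}.\tag{1}$$

The function $I_+(x)-x$ is nonnegative, nondecreasing and lower semicontinuous. The choices $q=0$ and $r=0$ give, respectively, $x_1\ge0$ and $x_1\le\xi(\mathbf 1)/2$.

For the hierarchical potential, call *path* a bounded, nondecreasing, right-continuous map $[0,1)\to\mathbb R_+$. Let the path $r$ equal $r_j$ on $[\zeta_j,\zeta_{j+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$. With $r_{-1}=0$ and $g_{k+1}=\ell$, put

$$g_j(y)=\zeta_j^{-1}\ln\mathbb E\,e^{\zeta_jg_{j+1}(y+\sqrt{r_j-r_{j-1}}\,z)},\qquad \Psi(r)=g_0(0)-r_k/2.$$

For $j=0$ the operation is a plain expectation. The functional $\Psi$ extends to all paths by $L^1$ continuity. Set

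$$\mathcal S(p)=\sup_r\Big[\Psi(r)+\frac12\int_0^1rp\Big],\qquad \mathcal P(n)=\inf_p\Big[\sum_s\alpha_s\mathcal S(p_s)-\frac12\int_0^1\xi(p)\Big].\tag{2}$$

The infimum is over paths $p_1,\dots,p_S\le1$ that vanish on $[0,n)$. Let $x_0=\mathcal P(0)$.

**Theorem 1.** *For every $\xi$ as above, $F$ satisfies a large deviation principle at speed $N$ with the good rate function*

$$I(x)=\begin{cases}+\infty,&x<x_0,\\ \sup_{0\le n\le1}n\,(x-\mathcal P(n)),&x_0\le x\le x_1,\\ I_+(x),&x>x_1.\end{cases}$$

*Moreover $x_0=\lim\mathbb EF$ and $x_1=\lim\mathbb E[ZF]$. On $(x_1,\infty)$ the function $I$ is finite and $\sqrt I$ is concave.*

The SK model is $\xi(q)=\beta^2q^2/2$. In the notation of [1], $x=\beta(f_{RS}-f)$, and the sample complexity is $L(f)=-I(x)$.

The proof uses the *planted* law $d\hat{\mathbb P}=Z\,d\mathbb P$. By the Cameron–Martin formula, it is the uniform mixture over $\sigma$ of the laws of $H+N\xi(R(\cdot,\sigma))$. For observables invariant under sign changes of the coordinates, passing to $\hat{\mathbb P}$ therefore amounts to the replacement

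$$H\ \to\ H+N\xi(R(\cdot,\mathbf 1)).\tag{3}$$

Under either law, $\ln Z$ is thus a convex $\sqrt{N\xi(\mathbf 1)}$-Lipschitz function of a standard Gaussian vector. Jensen's inequality gives $-\xi(\mathbf 1)/2\le\mathbb EF\le0\le\hat{\mathbb E}F\le\xi(\mathbf 1)$. Hence $F$ is exponentially tight under both laws.

Every subsequence then has a further subsequence along which $F$ satisfies a large deviation principle with some good rate function $J$ [15, Lemma 4.1.23]. We fix one, and must show that $J=I$. Under $\hat{\mathbb P}$ the rate function is $J(x)-x$. By concentration, each of $J(x)$ and $J(x)-x$ has exactly one zero, the limit of the corresponding mean.

## III. The Replica-Symmetric Region

### A. Two Gaussian estimates

In this subsection $\chi$ is a polynomial with nonnegative coefficients. Constants depend on it only through bounds on its degree and coefficients. We write

$$\theta_\chi(u)=u\cdot\nabla\chi(u)-\chi(u),\qquad \chi_u(v)=\chi(u+v)-\chi(u)-\nabla\chi(u)\cdot v,$$

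and $\theta=\theta_\xi$. We also set $Y_\rho(m)=\sum_i\sqrt{\rho_i}z_im_i$ and $\mathcal L_\nu(U)=(\nu N)^{-1}\ln\mathbb Ee^{\nu U}$. The first estimate is a variant of the inequalities of Slepian and Chevet.

**Lemma 2.** *Let $d\in[0,1]^S$, and let $\mathcal M\subset[-2,2]^N$ be a finite set on which $|R(m,m)-d|\le\varepsilon$. Let $X$ be a centered Gaussian field on $\mathcal M$ with covariance within $N\varepsilon$ of $N\chi(R)$. For every $w:\mathcal M\to\mathbb R$ and $b\ge\nu>0$,*

$$\mathcal L_\nu\big(\max(X+w)\big)\le\mathcal L_\nu\big(\max(Y_{\nabla\chi(d)}+w)\big)-\frac\nu2\theta_\chi(d)+Cb\,(\varepsilon+o(1))+\frac{\ln|\mathcal M|}{bN}.$$

*Proof.* Write $Y=Y_{\nabla\chi(d)}$ and $U_t=b^{-1}\ln\sum_me^{b(\sqrt tX+\sqrt{1-t}Y+w)}$. Let $N\mathsf C$ be the covariance of $X$ minus that of $Y$. Gaussian integration by parts gives

$$\frac d{dt}\mathcal L_\nu(U_t)=\frac12\,\mathbb E^*\big\langle b\,\mathsf C(m,m)-(b-\nu)\,\mathsf C(m,m')\big\rangle.\tag{4}$$

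Here $\mathbb E^*$ is the expectation tilted by $e^{\nu U_t}$, and $m,m'$ are independent samples of the Gibbs measure associated with $U_t$.

For $t_j\in[-1,1]$ we have $1-\prod t_j\le\sum(1-t_j)$. Applied to each monomial, this gives $\chi(v)-\nabla\chi(d)\cdot v\ge-\theta_\chi(d)$ whenever $|v_s|\le d_s$ for all $s$. So, up to $C\varepsilon+o(1)$, we have $\mathsf C\ge-\theta_\chi(d)$, with equality on the diagonal. Integrate (4). ∎

Let $\mathcal A\subset[-1,1]$ be finite and $\mathcal M\subset\mathcal A^N$. Call a $k$-tuple of points of $\mathcal M$ *regular* if, in each species, its $\binom k2$ mutual overlaps lie in an interval of length $1/k$. By Ramsey's theorem there is $K=K(k)$ such that any $K$ points contain a regular $k$-tuple.

Let $\mathcal T(a)$ be the set of regular tuples with barycenter $a$, and $\mathcal M(a)$ the set of their members. There are at most $(k+1)^{|\mathcal A|N}$ barycenters. If $u=R(a,a)$, the mutual overlaps in such a tuple, and their overlaps with $a$, equal $u+O(1/k)$.

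Let $X$ be the Gaussian polynomial with covariance $N\chi(R)$. Let $X_a$ be $X$ minus its first-order Taylor polynomial at $a$. Expanding the covariance in both arguments gives, for $m,m'\in\mathcal M(a)$,

$$\mathbb EX_a(m)X_a(m')=N\chi_u\big(R(m-a,m'-a)\big)+O(N/k).\tag{5}$$

**Lemma 3.** *Let $\operatorname{Max}$ denote either $\max$ or $\ln\sum\exp$, and let $k$ be large in terms of $|\mathcal A|$. Outside an event of probability $e^{-N\sqrt k}$, for all barycenters $a$ and all $y\in\mathbb R^N$,*

$$\frac1k\operatorname*{Max}_{\mathcal T(a)}\sum_jX(m^j)\le X(a)+\mathbb E\operatorname*{Max}_{m\in\mathcal M(a)}\Big[X_a(m)+\sum_iy_i(m_i-a_i)\Big]+CNk^{-1/4}.$$

*Proof.* Let $W$ be the left side minus $X(a)$. For a regular tuple, $k^{-1}\sum_jX(m^j)-X(a)$ has variance $O(N/k)$. So $W$ has squared Lipschitz constant $O(N/k)$, and $\mathbb P(W>\mathbb EW+CNk^{-1/4})\le e^{-2N\sqrt k}$. Take a union bound over $a$.

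Terms linear in $m^j-a$ cancel in the sum over $j$. We may therefore replace $X(m^j)-X(a)$ by the expression in brackets. Enlarging $\mathcal T(a)$ to $\mathcal M(a)^k$ then bounds $\mathbb EW$. ∎

### B. The upper bound

In our normalization the TAP functional is

$$\mathcal F(m)=\frac1N\Big[H(m)-\sum_i\ell^*(m_i)\Big]+\frac12\big[\theta(u)-\nabla\xi(u)\cdot\mathbf 1\big],\qquad u=R(m,m).$$

Let $\mathcal F_{\mathcal A}$ be its maximum over $\mathcal A^N$.

**Proposition 4.** *For every finite $\mathcal A$ and every $x$, $\limsup N^{-1}\ln\mathbb P(\mathcal F_{\mathcal A}\ge x)\le-I_+(x)$. Moreover $J\ge I_+$.*

*Proof.* We start with a one-spin inequality. Let $G_\lambda(y)=\max_{|m|\le1}[ym-\ell^*(m)+\lambda m^2/2]$. For $n\ge1$ and $r,\rho\ge0$,

$$\ln\mathbb E\,e^{nG_\lambda(\sqrt\rho z)}-n\rho/2\le\psi(n,r)\qquad\text{when }\lambda=(n-1)(r-\rho).\tag{6}$$

Equality holds at $\rho=r$. The total $\rho$-derivative of the left side is $n/2$ times the tilted mean of $G_\lambda''-(1-m^2)$, where $m=G_\lambda'$ is the maximizer. Away from $y=0$,

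$$G_\lambda''=\frac{1-m^2}{1-\lambda(1-m^2)}>0.$$

At $y=0$ there is in addition a positive atom if $\lambda>1$. So the derivative has the sign of $\lambda$, and the left side of (6) is largest at $\rho=r$.

Now fix $(n,q,r)$, and let $\rho=\nabla\xi(q)$ and $\lambda=(n-1)(r-\rho)$. On the slab $|R(m,m)-q|\le\varepsilon$, add $\frac12\sum_i\lambda_i(m_i^2-q_i)=O(\varepsilon N)$ to $N\mathcal F$. Apply Lemma 2 with $\nu=n$ and $b=\varepsilon^{-1/2}$, maximize each coordinate freely, and use (6). Since $n\lambda\cdot q/2+\kappa_n\theta(q)=\kappa_n(r\cdot q-\xi(q))$, we obtain

$$\limsup N^{-1}\ln\mathbb E\exp\big(nN\max_{\rm slab}\mathcal F\big)\le\phi(n,q,r)+O(\sqrt\varepsilon).$$

Given $I'<I_+(x)$, every $q$ admits $(n,r)$ with $nx-\phi>I'$. Markov's inequality and a finite cover of $[0,1]^S$ prove the first claim.

For the second, $k$ independent Gibbs samples form a regular tuple with probability at least $\binom Kk^{-1}$. So $(\sum_\sigma e^{H(\sigma)})^k$ is at most $\binom Kk$ times the corresponding sum over regular tuples. Apply Lemma 3 with $\operatorname{Max}=\ln\sum\exp$. By Jensen's inequality and (5), the expectation there is at most

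$$N\ln2+\frac N2\xi_u(\mathbf 1-u)+\sum_i\big[\ell(y_i)-y_ia_i\big]+O(N/k).$$

Minimize over $y$, and note that $\xi_u(\mathbf 1-u)-\xi(\mathbf 1)=\theta(u)-\nabla\xi(u)\cdot\mathbf 1$. Outside an event of probability $e^{-N\sqrt k}$ we get $F\le\mathcal F_{\mathcal A}+Ck^{-1/4}+o(1)$, with $\mathcal A=\{-1,-1+2/k,\dots,1\}$. Let $k\to\infty$ and use the lower semicontinuity of $I_+$. ∎

### C. The saddle point and its stability

Let $\langle\cdot\rangle_{n,r}$ be the average over $y=\sqrt rz$ tilted by $\cosh^ny$. Then $\partial_r\psi=\kappa_n\langle\tanh^2y\rangle_{n,r}$. Put

$$\Omega_{n,\tau}(y)=n^{-1}\ln\mathbb E\cosh^n(y+\sqrt\tau z).$$

Given scalars $n\ge1$ and $r\ge0$, let $\zeta(v)=n$ for $v<r$ and $\zeta(v)=1$ for $v\ge r$. With $B$ a Brownian motion, define

$$dy_v=\zeta(v)m_v\,dv+dB_v,\qquad y_0=0,\qquad m_v=\Omega'_{n,(r-v)_+}(y_v).$$

On $[0,r]$, the law of $y$ is Wiener measure tilted by $\cosh^ny_r$. By Itô's formula $m_v$ is a martingale. The function $\mu(v)=\mathbb Em_v^2$ is $C^1$ and increasing, with

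$$\mu(r)=\langle\tanh^2y\rangle_{n,r},\qquad \mu'(r)=D:=\langle\cosh^{-4}y\rangle_{n,r}.$$

For a vector $r$ we get one $\mu_s$ and one $D_s$ for each species, and we view $D$ as a diagonal matrix.

**Lemma 5.** *Let $x>x_1$, and let $q$ be a minimizer in (1). Then $I_+(x)<\infty$, $\xi(q)>0$, and all $q_s<1$. The supremum is attained at some $(n,r)$ with $n>1$, and*

$$q_s=\langle\tanh^2y\rangle_{n,r_s},\qquad x=\partial_n\phi(n,q,r),\qquad r=\nabla\xi(q).\tag{7}$$

*For all $u\in[0,1]^S$,*

$$\Delta(u):=\xi(u)-\xi(q)-r\cdot(u-q)\le\sum_s\alpha_s\sup_{v\ge0}\int_v^{r_s}(\mu_s-u_s).\tag{8}$$

*For all $d$ supported on $\{s:q_s>0\}$,*

$$d\cdot\nabla^2\xi(q)\,d\le d\cdot D^{-1}d.\tag{9}$$

*On $(x_1,\infty)$, $\sqrt{I_+}$ is concave and $I_+(x)-x$ is strictly increasing.*

Inequality (9) is the de Almeida–Thouless condition, and (8) is a global form of it.

*Proof.* *Attainment.* Write $I_*=I_+(x)$, so that $I_*>x>0$. For $n>1$, the function $c(n,r)=\psi(n,r)-\kappa_nr+(n-1)\ln2$ is positive and tends to $0$ as $r\to\infty$. Indeed, $(2\cosh y)^n/(2\cosh ny)$ exceeds $1$ and tends to $1$ at infinity. We have

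$$\phi(n,u,r)=\sum_s\alpha_s\big[c(n,r_s)+\kappa_nr_s(1-u_s)\big]+\kappa_n\xi(u)-(n-1)\ln2.\tag{10}$$

For $x>0$, the supremum in (1) at overlap $u$ is therefore finite if $\xi(u)>0$. It is infinite if $\xi(u)=0$, as $r=0$ shows. Hence $I_*<\infty$ and $\xi(q)>0$.

By (10), there is a compact $\mathcal K\subset(1,\infty)$ such that $nx-\phi(n,u,r)\le(x+I_*)/2$ for $n\notin\mathcal K$, all $r$, and $u$ near $q$. Also $\varepsilon^{-1}\inf_r[c(n,r)+\kappa_nr\varepsilon]\to\infty$ as $\varepsilon\downarrow0$, uniformly on $\mathcal K$. If some $q_s$ were $1$, lowering it to $1-\varepsilon$ would thus lower the supremum. So all $q_s<1$, and (10) shows that the supremum is attained.

Stationarity gives the first two equations in (7). If $r_s=0$, the one-sided condition forces $q_s=0$, so the first equation still holds.

*A tangent inequality.* Take one species and another pair $(n',r')$, with step function $\zeta'$. Let $v_0\ge r,r'$. Then $\psi(n',r')/n'+v_0/2=g(0,0)$, where $g$ solves $\partial_vg+\frac12(g_{yy}+\zeta'g_y^2)=0$ with $g(v_0,\cdot)=\ell$. Itô's formula and completion of the square give

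$$\frac{\psi(n',r')}{n'}+\frac{v_0}2\ge\mathbb E\Big[\ell\Big(B_{v_0}+\int_0^{v_0}\zeta'm_v\,dv\Big)-\frac12\int_0^{v_0}\zeta'm_v^2\,dv\Big],$$

with equality if $(n',r')=(n,r)$. Bound $\ell$ below by its tangent at $y_{v_0}$, whose slope is $m_{v_0}$. The martingale property yields

$$\frac{\psi(n',r')}{n'}-\frac{\psi(n,r)}n\ge\frac12\int_0^{v_0}(\zeta'-\zeta)\mu.$$

Put $\mathcal E(u,v)=\sum_s\alpha_s\int_0^{v_s}\mu_s+\xi(u)-v\cdot u$. Summing over species,

$$\frac{\phi(n',u,r')}{n'}-\frac{\phi(n,q,r)}n\ge\frac{n'-1}2\mathcal E(u,r')-\frac{n-1}2\mathcal E(q,r).$$

Take $(u,r')=(q,r)$ and differentiate at $n'=n$. This gives $\mathcal E(q,r)=2I_*/n^2$, and the inequality becomes

$$\phi(n',u,r')+I_*-n'x\ge\kappa_{n'}\big[\mathcal E(u,r')-\mathcal E(q,r)\big]+I_*\frac{(n'-n)^2}{n^2}.\tag{11}$$

*Stability.* Suppose that $\inf_{r'}\mathcal E(u,r')>\mathcal E(q,r)$. Since $n>1$, the right side of (11) is then bounded below by a positive constant. This contradicts the minimality of $q$. So $\inf_{r'}\mathcal E(u,r')\le\mathcal E(q,r)$, which is (8).

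Near $u=q$, the right side of (8) equals $\frac12(u-q)\cdot D^{-1}(u-q)+o(|u-q|^2)$. This gives $\nabla_s\xi(q)=r_s$ when $q_s>0$, and also (9). When $q_s=0$ it gives $0\le\nabla_s\xi(q)\le r_s=0$.

*Regularity.* The function $\mathcal E(q,\cdot)$ is minimal at $r$. So (11) with $u=q$ yields

$$I_+(x')\le\Big(\sqrt{I_*}+\frac{n(x'-x)}{2\sqrt{I_*}}\Big)^2\quad\text{for all }x'.$$

Thus $\sqrt{I_+}$ is continuous on $(x_1,\infty)$ and has at each point a local supporting line from above. It is therefore concave. As $n>1$, the same bound shows that the nondecreasing function $I_+(x)-x$ is constant on no subinterval. ∎

### D. The lower bound

Fix $x>x_1$ and $(n,q,r)$ as in Lemma 5, and let $\nu=n-1$. We construct a set of magnetizations adapted to the planted model. In species with $q_s=r_s=0$ we put $m_i=0$; they play no further role.

For each other species, let $\mathbb E^\circ$ be the Wiener expectation tilted by $\cosh^\nu(r+B_r)$. By Girsanov's theorem, $B_v+v$ then follows Wiener measure tilted by $(1+\tanh y_r)\cosh^ny_r$. This is the law of the process $y$ above, conditioned on $\sigma=1$, where $\sigma$ is a spin with conditional mean $\tanh y_r$. In particular, $\hat m=\tanh(r+B_r)$ satisfies

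$$\mathbb E^\circ\hat m=\mathbb E^\circ\hat m^2=q.$$

Cut $[-1,1]$ into intervals of length $\delta$, with $1/\delta$ an integer. On each interval, round $\hat m$ to the point of that interval whose square is the conditional mean of $\hat m^2$. Let $\mathcal M$ consist of all vectors with a fixed empirical law in each species, chosen within $O(1/N)$ of the rounded law.

Then $\mathcal M\subset\mathcal A^N$ for a finite symmetric set $\mathcal A\subset(-1,1)$. On $\mathcal M$ we have $R(m,m)=q+o(1)$ and $R(m,\mathbf 1)=q+O(\delta)$. The function $w(m)=\sum_i[r_im_i-\ell^*(m_i)]$ is constant there. Put

$$U=\max_{\mathcal M}(H+w),\qquad\Lambda_{\nu'}(t)=\sum_s\alpha_s\Omega_{\nu',r_s}(r_s)-\frac{t\nu'}2\theta(q).$$

Lemma 2 gives $\limsup\mathcal L_{\nu'}(U)\le\Lambda_{\nu'}(1)$ for every $\nu'>0$. In Appendix A we deduce from (8) and (9) that this bound is sharp at $\nu'=\nu$.

**Proposition 6.** $\displaystyle\lim_{\delta\to0}\liminf_{N\to\infty}\mathcal L_\nu(U)=\Lambda_\nu(1)$.

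Let $U'=U/N-(\theta(q)+r\cdot\mathbf 1)/2$. After the replacement (3), we have $\mathcal F_{\mathcal A}\ge U'-O(\delta)$. A Gaussian shift gives $\nu'\Omega_{\nu',r}(r)=\psi(\nu'+1,r)+\nu'r/2$. Hence

$$\limsup N^{-1}\ln\mathbb Ee^{\nu'NU'}\le\phi(\nu'+1,q,r).$$

By Proposition 6, a matching lower bound holds at $\nu'=\nu$ as $\delta\to0$.

Recall that $\partial_n\phi=x$. Taking $\nu'$ on either side of $\nu$ shows that the event $|U'-x|>\varepsilon$ contributes at most $e^{N(\phi(n,q,r)-c)}$ to $\mathbb Ee^{\nu NU'}$, for large $N$. Here $c>0$ depends on $\varepsilon$ but not on $\delta$. For small $\delta$ the complementary event therefore dominates. Since $\phi(n,q,r)-\nu x=x-I_+(x)$, we get

$$\hat{\mathbb P}(\mathcal F_{\mathcal A}\ge x-2\varepsilon)\ge e^{-N(I_+(x)-x+C\varepsilon)}.$$

On the other hand, $d\hat{\mathbb P}=e^{NF}d\mathbb P$ and Proposition 4 give

$$\hat{\mathbb P}(\mathcal F_{\mathcal A}\ge x-2\varepsilon,\ F\le x-\varepsilon')\le e^{-N(I_+(x-2\varepsilon)-x+\varepsilon'-o(1))}.$$

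For $\varepsilon$ small in terms of $\varepsilon'$, the second probability is negligible compared with the first. Hence $\liminf N^{-1}\ln\hat{\mathbb P}(F\ge x-\varepsilon')\ge x-I_+(x)$ for every $\varepsilon'>0$.

It follows that some $x'\ge x$ has $J(x')-x'\le I_+(x)-x$. Since $J\ge I_+$ and $I_+(x)-x$ is strictly increasing, $x'=x$. Thus $J=I_+$ on $(x_1,\infty)$.

Finally we locate the zero of $J(x)-x$. It lies in $[0,x_1]$. If $x_1>0$, a minimizer $q$ in (1) at $x_1$ has $\xi(q)>0$. By (10), the supremum at this $q$ is a finite convex function of $x$, hence continuous. So $I_+(x)\to x_1$ as $x\downarrow x_1$. Lower semicontinuity of $J$ then puts the zero at $x_1$. In all cases,

$$J(x_1)=x_1.\tag{12}$$

## IV. The Hierarchical Region

We use the following form of [8, Theorem 1.1], obtained by taking $t=1/2$ and $q=0$ there and rescaling the paths. *For any model of Section II with at least two species,*

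$$\lim\mathbb EF=\inf_p\Big[\sum_s\alpha_s\mathcal S(p_s)-\frac12\int_0^1\xi(p)\Big],\tag{13}$$

*where the infimum is over all paths.* We apply it with one extra species, whose spins label independent samples.

The functional $\mathcal S$ is nonnegative and monotone. For $0<n<1$ and $c,\rho\ge0$, we claim that

$$\mathcal S(1_{[n,1)})\le\Big(\frac1n-1\Big)\ln2,\qquad\mathcal S(c1_{[n,1)})\ge\frac{\ln\big(2\,\mathbb P(z\le n\sqrt\rho)\big)}n-\ln2-\frac{(1-c)(1-n)\rho}2.\tag{14}$$

For the second bound, use the path $\rho1_{[n,1)}$ and $2\cosh y\ge e^{|y|}$. It shows in particular that only paths $p_s\le1$ matter in (13).

For the first, the function $\zeta^{-1}\ln(2\cosh\zeta y)$ decreases in $\zeta$. One step of the recursion, with exponent $\zeta$ and variance $v$, adds $\zeta v/2$ to it. Raising each $\zeta_j$ to $\max(\zeta_j,n)$, we get by induction

$$g_0(0)+\ln2\le\frac{\ln2}n+\frac12\sum_j\max(\zeta_j,n)(r_j-r_{j-1})=\frac{\ln2}n+\frac12\Big(r_k-\int_n^1r\Big),$$

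as required.

### A. Exponentially many samples

Let $A>0$ and $N_0=\lceil NA/\ln2\rceil$. Let $\bar Z$ be the average of $2^{N_0}$ independent copies of $Z$. We show that

$$\lim\frac1N\mathbb E\ln\bar Z=\Gamma(A):=\inf_{0<n\le1}\Big[\mathcal P(n)+\frac An\Big]-A.\tag{15}$$

Add a species of $N_0$ spins, with overlap $R_0$, and take the covariance $NR_0^j\xi(R)$. By (13), the mean logarithm of its partition function, divided by $N$, tends to

$$\Gamma_j=\inf_{p_0,p}\Big[\frac A{\ln2}\mathcal S(p_0)+\sum_s\alpha_s\mathcal S(p_s)-\frac12\int_0^1p_0^j\,\xi(p)\Big].$$

The average $\bar Z$ corresponds to replacing $R_0^j$ by $1_{\{R_0=1\}}$. A greedy colouring splits $\{\pm1\}^{N_0}$ into at most $e^{N\varepsilon}$ classes, within which distinct points have $|R_0|\le1-\delta$. Here $\varepsilon\to0$ as $\delta\to0$.

On one class, the two covariances differ by at most $N(1-\delta)^j\xi(\mathbf 1)$. By Gaussian interpolation, so do the two restricted mean logarithms. By concentration, the full mean logarithm of either model is within $CN\sqrt\varepsilon$ of its largest restricted one. So it suffices to prove that $\Gamma_j\to\Gamma(A)$.

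The choice $p_0=1_{[n,1)}$ and (14) give $\Gamma_j\le\Gamma(A)$. Conversely, given $(p_0,p)$, let $n$ be the first point where $p_0\ge1-\delta$, with $n=1$ if there is none. By monotonicity of $\mathcal S$, the bracket defining $\Gamma_j$ is at least

$$\frac A{\ln2}\mathcal S\big((1-\delta)1_{[n,1)}\big)+\mathcal P(n)-(1-\delta)^j\xi(\mathbf 1).$$

Fix $n_0>0$ and use (14) at $\max(n,n_0)$. Let $j\to\infty$, then $\delta\to0$, then $\rho\to\infty$. We find $\liminf\Gamma_j\ge\min\{\Gamma(A),\,x_0+A/n_0-A\}$. Letting $n_0\to0$ proves (15).

Setting a path to zero on $[0,n)$ shows that $0\le\mathcal P(n)-\mathcal P(0)\le n\xi(\mathbf 1)/2$. So $\Gamma(A)\to x_0$ as $A\to0$. By concentration, $|N^{-1}\mathbb E\ln\bar Z-\mathbb EF|\le C\sqrt A+o(1)$. Hence $\mathbb EF\to x_0$, and $x_0$ is the zero of $J$.

### B. Convexity below the threshold

In the representation (3), $F$ is a convex function of a Gaussian vector. By Prékopa's theorem, $x\mapsto\hat{\mathbb P}(F\le x)$ is log-concave. Therefore the right-continuous function $\hat J(x)=\min_{x'\le x}(J(x')-x')$ is convex.

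By (12), $\hat J$ vanishes exactly on $[x_1,\infty)$. It is thus strictly decreasing where it is finite and positive. Hence $J(x)=\hat J(x)+x$ for $x\le x_1$. So $J$ is convex, continuous and strictly increasing on $[x_0,x_1]$.

Take $x\in(x_0,x_1)$ and $A=J(x)$. Then $J>A$ on $(x,\infty)$ and $J<A$ on $[x_0,x)$. Among $2^{N_0}$ independent copies, the largest $F$ therefore tends to $x$ in probability. The copies with $F\le x+\varepsilon$ contribute to the sum of the partition functions an expected amount

$$2^{N_0}\,\hat{\mathbb P}(F\le x+\varepsilon)\le e^{N(x+\varepsilon+o(1))}.$$

So $N^{-1}\ln\bar Z\to x-A$ in probability, and in mean by concentration. By (15), $x=\inf_{0<n\le1}[\mathcal P(n)+A/n]$. This says that $A=\sup_{0\le n\le1}n(x-\mathcal P(n))$.

By continuity, $J=I$ on $[x_0,x_1]$. If $x_0=x_1$, both sides vanish at that point.

### C. Below the typical value

Paouris and Valettas [16] proved that a convex, square-integrable function $g$ of a Gaussian vector satisfies $\mathbb P(g<\mathbb Eg-t\sqrt{\operatorname{Var}g})\le e^{-ct^2}$ for $t>1$, with $c$ absolute. So $J=\infty$ on $(-\infty,x_0)$ once we know that $\operatorname{Var}\ln Z=o(N)$. We check this by the arguments of Chatterjee [17] and Latała [18, §1.4].

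Take two Hamiltonians with correlation $\rho$, and let $R$ be the overlap of one Gibbs sample from each. Then $\operatorname{Var}\ln Z=N\int_0^1\mathbb E\langle\xi(R)\rangle_\rho\,d\rho$, and $|\xi(R)|\le C|R|^2$. For $\lambda\ge0$, integration by parts and Hölder's inequality give

$$\partial_\rho\mathbb E\langle e^{\lambda N|R|^2}\rangle_\rho\le4CN\,\mathbb E\langle|R|^2e^{\lambda N|R|^2}\rangle_\rho.$$

Thus $\mathbb E\langle e^{(1/4-4C\rho)N|R|^2}\rangle_\rho$ is nonincreasing for $\rho\le1/(16C)$. At $\rho=0$ it is bounded in $N$, because the two samples are then independent and uniform. So $h(\rho)=\mathbb E\langle|R|^2\rangle_\rho$ is $O(1/N)$ at some fixed $\rho_0\in(0,1)$.

The Hermite expansion shows that $h$ is a power series with nonnegative coefficients, and $h(1)\le1$. Hence $h(\rho_0^a)\le h(\rho_0)^a\to0$ for $0<a\le1$. Therefore $\operatorname{Var}\ln Z=o(N)$, and Theorem 1 is proved. ∎

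## V. The High-Temperature Region

The high-temperature phase is the set of models with $x_0=0$, where the quenched and annealed free energies agree. The unique zeros of $I(x)$ and $I(x)-x$ are $x_0$ and $x_1$. So $x_0=0$ if and only if $x_1=0$.

**Theorem 7.** *Suppose that $(1+\varepsilon)\xi$ is in the high-temperature phase for some $\varepsilon>0$. Then the rate function of $\xi$ satisfies $I(0)=0$ and $0<I(0+)<\infty$. In particular it is not convex.*

*Proof.* The model $(1+\varepsilon)\xi$ has $x_1=0$. So for each $q$ and $x>0$ there are $n>1$ and $r$ with $\phi+\varepsilon\kappa_n\xi(q)<(n-1)x$. Letting $x\to0$,

$$\inf_{n>1,\,r}\phi(n,q,r)/\kappa_n\le-\varepsilon\xi(q).\tag{16}$$

Hence the lower semicontinuous function $h(q)=\sup_{n,r}(-\phi)$ is positive when $\xi(q)>0$. It is also positive when $\xi(q)=0$ and $q\ne0$, since $\psi=O(r^2)$.

Now let $q\to0$. We have $\psi(n,r)/\kappa_n\ge\int_0^r\mathbb E\tanh^2(\sqrt vz)\,dv$, a convex function equivalent to $r^2/2$ at $0$. So (16) gives $(1+\varepsilon)\xi(q)\le(1+o(1))|q|^2/2$. Take $r=q$ and $n=\lambda/|q|$, and use $\ell(y)\le y^2/2$. For small fixed $\lambda>0$,

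$$\phi\le\frac{\lambda^2}4+C\lambda^3+\frac{\lambda^2}2\Big(\frac1{2(1+\varepsilon)}-1\Big)+o(1)\le-c<0.$$

Thus $h\ge c'>0$ for all $q\ne0$. At $q=0$ the supremum in (1) is infinite when $x>0$. Therefore $I_+(x)\ge x+c'$ for all $x>0$, and $x_1=0$. Theorem 1 gives the rest. ∎

For the SK model the variational problem can be solved completely.

**Theorem 8.** *Let $\xi(q)=\beta^2q^2/2$ with $T=1/\beta>1$. For each $q\in(0,1)$, the equation $q=\langle\tanh^2y\rangle_{n,\beta^2q}$ has a unique solution $n=n(q)>2$. Put*

$$x(q)=\Big\langle\ln\cosh y-\frac y2\tanh y\Big\rangle_{n(q),\beta^2q}-\frac{\beta^2q^2}4.$$

*This is an increasing analytic bijection from $(0,1)$ onto $(0,\infty)$, and*

$$I(x(q))=n(q)x(q)-\phi(n(q),q,\beta^2q),\qquad I'(x(q))=n(q).$$

*As $x\downarrow0$,*

$$I(x)=\frac{T^2-T^{-2}}4-\ln T+(1+o(1))\,(T^2-1)\sqrt{(1-\beta^2)\,x}.\tag{17}$$

*Proof.* Since $\psi(2,r)=\ell(r)$, we have $\phi(2,q,q)\le0$. So $I_+(x)\ge2x$ and $x_1=0$.

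Put $r=\beta^2q$. The mean $\langle\tanh^2y\rangle_{n,r}$ has a positive $n$-derivative. It equals $\tanh r<q$ at $n=2$ and tends to $1$ as $n\to\infty$. This defines $n(q)$ as an analytic function. Integration by parts gives $\langle y\tanh y\rangle=r(1-q+nq)$, which turns $\partial_n\phi$ into $x(q)$.

By Lemma 5, every $x>0$ equals $x(q)$ for its minimizer $q$. Appendix B shows that $x'(q)>0$. Stationarity of $\phi$ in $(q,r)$ then gives $I'=n$.

Let $q\to0$ with $nr\to c<1$. By dominated convergence, $y/\sqrt r$ tends with all moments to a centered Gaussian of variance $1/(1-c)$. The equation for $n(q)$ requires the variance $T^2$. By monotonicity in $n$, it follows that $n(q)r\to1-\beta^2$.

Since $\ell(y)-\frac y2\tanh y=y^4/12+O(y^6)$, we get $x(q)\sim(1-\beta^2)q^2/4$. In particular $x(0+)=0$ and $nx\to0$. Also

$$\phi\to-\ln\beta-\frac{1-\beta^2}2-\frac{(1-\beta^2)^2}{4\beta^2}=\ln T-\frac{T^2-T^{-2}}4.$$

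Integrating $I'=n\sim(T^2-1)/q$ gives (17). ∎

So $L(f)$ is finite for every $f<f_{RS}$, in contrast with the gap predicted in [1]. The smallest deviations are described by the solutions with $q\to0$ and $n\to\infty$, on the branch called $q_<$ there.

The jump in (17) equals $\frac12\int_2^{T+1/T}\sqrt{\lambda^2-4}\,d\lambda$. This is the cost of moving the largest eigenvalue of the coupling matrix from $2$ to $T+1/T$ [19], where the paramagnetic TAP solution loses its stability.

## VI. On the Moments

The Legendre transform of $I$ extends the replica-symmetric moment formula of [2] to non-convex models.

**Corollary 9.** *For every model of Section II and every real $n\ge1$,*

$$\lim_{N\to\infty}\frac1N\ln\mathbb EZ^n=\sup_{q\in[0,1]^S}\ \inf_{r\in\mathbb R_+^S}\phi(n,q,r).$$

*Proof.* Let $n>1$. By concentration and Varadhan's lemma, the limit is $\sup_x[nx-I(x)]$. Since $I\ge I_+$, it is at most the right side. It is at least $(n-1)x_1\ge0$.

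For the converse, fix $q$ with $\inf_r\phi>0$. By (10) and the argument following it, we may assume that all $q_s<1$. Let $r$ be a minimizer, and set $x=\partial_n\phi$ and $I_*=nx-\phi$. The derivation of (11) used only these two relations, so (11) holds with $u=q$, where its bracket is nonnegative. Taking $n'=1$ gives $I_*\ge n\phi/(n-1)>0$. Then (11) gives $I_+(x)\le I_*$.

If $x>x_1$, this yields $nx-I(x)\ge\phi$. If $x\le x_1$, it yields $I_*\ge x$, so $\phi\le(n-1)x_1$. ∎

## VII. Conclusions

For zero-field Gaussian multi-species Ising models with polynomial covariance, the planted free energy $x_1$ divides the rate function into two parts. Below $x_1$ it is convex, so a Legendre transform recovers it. Above $x_1$ its square root is concave, and it is given by a replica-symmetric saddle point that need not dominate any moment. The rule that selects this point is (1).

We have not treated external fields, other spin distributions, or deviations that shrink with $N$. Below the typical value we have shown only that the decay is faster than exponential.

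## Appendix A: The Maximum of the Planted TAP Functional

We prove Proposition 6 in the notation of Section III D. Let $X_t=\sqrt tH+\sqrt{1-t}Y_r$. Up to $o(N)$, its covariance is $N\xi_t(R)$, where $\xi_t(u)=t\xi(u)+(1-t)r\cdot u$. For $m,m'\in\mathcal M$ put

$$\mathsf d(m,m')=\frac1{2N}\sum_i(m_i-m_i')^2=\mathbf 1\cdot(q-R(m,m'))+o(1).$$

For one species and $0\le v\le r$, let

$$\hat\mu(v)=\mathbb E^\circ\big[\mathbb E^\circ(\hat m\mid B_v)^2\big]=\mathbb E^\circ\big[\Omega'_{\nu,r-v}(r+B_v)^2\big].$$

This function is $C^1$ and strictly increasing, with $\hat\mu(r)=q$ and $\hat\mu'(r)=D$. By the description of $\mathbb E^\circ$ and sign symmetry, $\hat\mu(v)$ is the second moment of $\mathbb E(m_r\mid y_v,\sigma)$. Similarly, $\mu(v)$ is that of $\mathbb E(m_r\mid y_v)$. Hence $\hat\mu\ge\mu$ on $[0,r]$.

We first show that many well-separated points cannot all be nearly optimal.

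**Lemma 10.** *Fix $t_0<1$. Let $W_\gamma$ be the largest value of $k^{-1}\sum_j(X_t+w)(m^j)$ over regular $k$-tuples in $\mathcal M$ with $\mathsf d(m^i,m^j)\ge\gamma$ for all $i\ne j$. There is $c>0$, independent of $\delta$, such that uniformly in $t\le t_0$ and $\gamma>0$,*

$$\mathcal L_\nu(W_\gamma)\le\Lambda_\nu(t)-c\gamma+\varepsilon_k+o(1).$$

*Here $\varepsilon_k\to0$ as $k\to\infty$ at fixed $\delta$.*

*Proof.* Split the barycenters into a number of groups independent of $N$. In each group $R(a,a)=u+O(1/k)$, for a fixed $u$ with $0\le u\le q$. Put

$$d=q-u,\qquad\rho=\nabla\xi_t(u),\qquad\tau=r-\rho.$$

Then $0\le\tau_s\le C|d|$ and $|d|\ge\gamma-O(1/k)$. It suffices to gain $c|d|$ in each group. We apply Lemma 2 with $b=\sqrt k$ and absorb its errors into $\varepsilon_k$.

*The inner bound.* Apply Lemma 3, recalling that $w$ is constant on $\mathcal M$. The exceptional event is negligible for large $k$, by the Cauchy–Schwarz inequality. Inside the maximum over $\mathcal M(a)$, add

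$$\sum_i\lambda_i\big[(m_i-a_i)^2-d_i\big]=O(N/k),\qquad|\lambda_s|\le1/4.$$

Bound the expectation by $N\mathcal L_{\nu'}$, with $\nu'\in[\nu/2,2\nu]$. By (5), Lemma 2 applies to the points $m-a$ with $\chi=(\xi_t)_u$. Here $\nabla\chi(d)=\tau$ and $\theta_\chi(d)=t\Delta(u)$.

Now maximize each coordinate freely. Since $(\ell^*)''\ge1$,

$$\max_m\big[gm-\ell^*(m)+\lambda(m-a)^2\big]\le\ell(g)+\frac\lambda{1-2\lambda}(\tanh g-a)^2.$$

We use this with $g=y+r+\sqrt\tau z$; the site also carries the term $-a(y+\sqrt\tau z)$. Remove the factor $e^{-\nu'a\sqrt\tau z}$ by a Gaussian shift. This moves the center of $g$ to $h=y+r-\nu'\tau a$.

Write $\Omega=\Omega_{\nu',\tau}$, and choose $y$ so that $\Omega'(h)=a$. When $g=h+\sqrt\tau z$ is tilted by $\cosh^{\nu'}g$, the mean of $\tanh g$ is then $a$. Let $\omega(h)$ be its variance. The site contributes at most

$$\Omega(h)-a(h-r)-\frac{\nu'\tau a^2}2+(\lambda+C\lambda^2)\,\omega(h)-\lambda d.$$

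*The outer bound.* From $e^{-|v|}\le\cosh(h+v)/\cosh h\le e^{|v|}$ we get

$$\omega(h)\le C\tau\cosh^{-4}h,\qquad c\cosh^{-2}h\le\Omega''(h)\le C.$$

Differentiating the tilted variance gives $|\omega'|\le(4+2\nu')\omega\le C\tau\Omega''$. Thus $|\omega(h)-\omega(h')|\le C\tau|\Omega'(h)-\Omega'(h')|$. Since $0\le\Omega''\le C$, we also have

$$\Omega(h)+\Omega'(h)(h'-h)\le\Omega(h')-c\,|\Omega'(h)-\Omega'(h')|^2.$$

Together these give

$$\sup_h\big[\Omega(h)+\Omega'(h)(h'-h)+(\lambda+C\lambda^2)\omega(h)\big]\le\Omega(h')+\lambda\omega(h')+C'\lambda^2\tau.$$

Apply Lemma 2 to $X_t(a)$ on the group of barycenters, with exponent $\nu$. Use the last bound at each site, with $h'=r+\sqrt\rho z$. Since $\theta_{\xi_t}(u)+\tau\cdot u+t\Delta(u)=t\theta(q)$, the group contributes at most

$$\begin{aligned}\mathcal B(\nu',\lambda)={}&\frac1\nu\sum_s\alpha_s\ln\mathbb E\exp\Big[\nu\,(\Omega_{\nu',\tau_s}+\lambda_s\omega_s)(r_s+\sqrt{\rho_s}z)\Big]-\lambda\cdot d+C|\lambda|^2|d|\\&-\frac{\nu'-\nu}2\big(\tau\cdot u+t\Delta(u)\big)-\frac{t\nu}2\theta(q).\end{aligned}$$

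*The gain.* We have $\mathcal B(\nu,0)=\Lambda_\nu(t)$. At $\nu'=\nu$, the tilted mean of $\omega_s$ is $q_s-\hat\mu_s(\rho_s)$. Therefore

$$\mathcal B(\nu,\lambda)\le\Lambda_\nu(t)+\lambda\cdot(u-\hat\mu(\rho))+C|\lambda|^2|d|.$$

As $|u-\hat\mu(\rho)|\le C|d|$, an admissible $\lambda$ gains $c|u-\hat\mu(\rho)|^2/|d|$.

For small $d$, we have $\hat\mu(\rho)-u=d-tD\nabla^2\xi(q)d+o(|d|)$. Take the scalar product with $D^{-1}d$ and use (9). This gives $|u-\hat\mu(\rho)|\ge c|d|$ for $t\le t_0$ and $|d|\le d_0$, for some $d_0>0$. In that range the gain is at least $c|d|$.

For $|d|\ge d_0$ we may also vary $\nu'$. Differentiating the equation $\partial_\tau\Omega=\frac12(\Omega''+\nu'\Omega'^2)$ in $\nu'$ and using Itô's formula gives

$$2\,\partial_{\nu'}\mathcal B(\nu,0)=Q-t\Delta(u),\qquad Q=\sum_s\alpha_s\int_{\rho_s}^{r_s}(\hat\mu_s-u_s).$$

Suppose that $u=\hat\mu(\rho)$. Then $Q>0$, since $u\ne q$. In (8) only $v\le r_s$ matters, because $u\le q$. Replacing $\mu_s$ by $\hat\mu_s\ge\mu_s$ puts the supremum at $v=\rho_s$. So $\Delta(u)\le Q$, and the derivative is positive.

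Thus $|u-\hat\mu(\rho)|+|\partial_{\nu'}\mathcal B(\nu,0)|$ is positive and continuous on the compact set $\{t\le t_0,\ |d|\ge d_0\}$. The second $\nu'$-derivative is bounded. One of the two variations therefore gives a uniform gain on this set. None of these constants involves $\delta$. ∎

*Proof of Proposition 6.* Fix $t_0<1$ and $\eta>0$. Let

$$U_t=b^{-1}\ln\sum_{\mathcal M}e^{b(X_t+w)},\qquad g(t)=\Lambda_\nu(t)-\mathcal L_\nu(U_t).$$

We take $b>\max(2\nu,\,8\eta^{-1}\ln|\mathcal A|)$, so that $U_t$ exceeds the maximum by at most $\eta N/8$.

*The initial value.* Tilt the independent variables $y_i=r_i+\sqrt{r_i}z_i$ by $\cosh^\nu y_i$. With probability tending to one, $\sum y_i^2\le CN$, and the rounded vector $(\tanh y_i)$ differs from a point of $\mathcal M$ in $o(N)$ coordinates. On this event $U_0\ge\sum\ell(y_i)-\eta N/2$, provided $\delta$ is small. So $g(0)\le\eta$ for all small $\delta$ and large $N$.

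*The derivative.* Since $r=\nabla\xi(q)$, formula (4) gives

$$g'(t)=\frac{b-\nu}2\,\mathbb E^*\langle\Delta(R)\rangle+o(1)\le Cb\,\mathbb E^*\langle\mathsf d^2\rangle+o(1).\tag{A1}$$

Integration by parts in $z$ gives

$$cN(b-\nu)\sqrt{1-t}\;\mathbb E^*\langle\mathsf d\rangle\le\mathbb E^*\langle Y_r(m)\rangle\le C\sqrt N\,\mathbb E^*\|z\|.$$

It also gives $\mathbb E^*\|z\|^2\le N+C\sqrt N\,\mathbb E^*\|z\|$. Hence, with $C$ independent of $b$ and $\delta$,

$$b\,\mathbb E^*\langle\mathsf d\rangle\le C/\sqrt{1-t}.\tag{A2}$$

*Localization.* Let $t\le t_0$ and $\gamma=(g(t)_++3\eta)/c$, with $c$ from Lemma 10. We claim that, uniformly in $t$,

$$\mathbb E^*\langle1_{\{\mathsf d>36\gamma\}}\rangle=o(1).\tag{A3}$$

Choose $k$ with $\varepsilon_k<\eta$. Suppose that the set $\mathcal N=\{X_t+w\ge U_t-\eta N\}$ contains $K(k)$ points with mutual $\mathsf d\ge\gamma$. Then it contains a regular $k$-tuple of such points, and $U_t\le W_\gamma+\eta N$. By Lemma 10, this event has $\mathbb P^*$-probability at most $e^{\nu N(g+2\eta-c\gamma)}\le e^{-\nu\eta N}$.

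Write $z=(1-N^{-1/2})^{1/2}z'+N^{-1/4}z''$, with $z',z''$ independent standard Gaussian vectors. Let $X'$ be $X_t$ with the $z''$ term removed. The density of $\mathbb P^*$ has second moment at most $e^{CN}$. So, with $\mathbb P^*$-probability tending to one, $\|z''\|\le N^{3/5}$ and hence $\max|X_t-X'|=o(N)$. On this event, the set $\mathcal N'=\{X'\ge\max X'-\eta N/2\}$ lies in $\mathcal N$. By the choice of $b$, it has Gibbs weight $1-o(1)$.

Choose a maximal subset of $\mathcal N'$ with mutual $\mathsf d\ge\gamma$. Partition $\mathcal N'$ into cells of Euclidean radius $\varrho=\sqrt{2\gamma N}$ around its points. These cells do not depend on $z''$. With probability tending to one there are fewer than $K$ of them.

Suppose that two cells $\mathcal C,\mathcal C'$ contain a pair with $\mathsf d>36\gamma$. Their centers are then more than $4\varrho$ apart. The unit vector $\mathsf e$ along the difference of the centers satisfies $\sum_i\mathsf e_i(m_i-m_i')\ge2\varrho$ for all $m\in\mathcal C$ and $m'\in\mathcal C'$. Let $s$ be the coordinate of $z''$ in the direction of $(\mathsf e_i/\sqrt{r_i})_i$. With all other coordinates fixed,

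$$\Theta(s)=\ln\big(\langle1_{\mathcal C}\rangle/\langle1_{\mathcal C'}\rangle\big)$$

increases at rate at least $c'N^{1/4}$, where $c'>0$ does not depend on $N$ or $t$.

Under $\mathbb P^*$, the conditional density of $s$ is proportional to $e^{\nu U_t-s^2/2}$, and $U_t$ is convex in $s$. Bounding $U_t$ below by its tangent at any given point shows that the density there is at most $(2\pi)^{-1/2}$. Since $\langle1_{\mathcal C}\rangle\langle1_{\mathcal C'}\rangle\le e^{-|\Theta|}$, this product has conditional mean $O(N^{-1/4})$. Summing over fewer than $K^2$ pairs proves (A3).

*Conclusion.* By (A1)–(A3),

$$g'(t)\le C(t_0)\big(g(t)_++\eta\big)+o(1)\qquad\text{on }[0,t_0].$$

The constant does not depend on $\eta$, $\delta$ or $b$. On $[t_0,1)$, (A1) and (A2) give $g'\le C/\sqrt{1-t}+o(1)$. By Gronwall's lemma,

$$\limsup_Ng(1)\le C'(t_0)\,\eta+2C\sqrt{1-t_0}.$$

Finally, $\mathcal L_\nu(U)\ge\Lambda_\nu(1)-g(1)-\eta/8$. Let $\delta\to0$, then $\eta\to0$, then $t_0\to1$. ∎

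## Appendix B: Monotonicity Along the SK Curve

We show that $x'(q)>0$ in Theorem 8. Put $m=\tanh y$ and

$$g(y)=\ell(y)-\frac{ym}2=\sum_{j\ge2}\frac{j-1}{2j(2j-1)}\,m^{2j}.$$

Use $r$ and $q=\langle m^2\rangle$ as coordinates on the family $\langle\cdot\rangle_{n,r}$. Then

$$x'(q)=\beta^2\,\partial_r\langle g\rangle\big|_q+\Big[\frac{\operatorname{Cov}(g,\ell)}{\operatorname{Cov}(m^2,\ell)}-\frac r2\Big].\tag{B1}$$

*The first term is positive.* At fixed $q$, the $r$-derivative of the log-density is $\Sigma=y^2/(2r^2)+c_1\ell+c_2$, for some constants $c_1,c_2$. It is orthogonal to $1$ and $m^2$, and it is a strictly convex function of $\ell$. So its signs on $y>0$ are $+,-,+$.

The function $g$ is strictly convex in $m^2$. Subtract from it the affine function of $m^2$ that agrees with it at the two zeros of $\Sigma$. The difference has the same signs as $\Sigma$, so $\langle g\Sigma\rangle>0$.

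*The bracket is nonnegative.* Define $p$ by

$$y\,p(y)\,e^{-y^2/2r}=\int_y^\infty\big(\ell(v)-\langle\ell\rangle\big)\cosh^nv\;e^{-v^2/2r}\,dv.$$

It is smooth, even and positive, and it tends to infinity with $y$. For an even function $f$, $\operatorname{Cov}(f,\ell)$ is a fixed positive multiple of $\int_0^\infty f'\,yp\,e^{-y^2/2r}dy$.

We claim that $p$ is nondecreasing on $[0,\infty)$. Differentiate its definition twice. At a critical point $y\ge0$, we find that $p''$ has the sign of $pa_1-a_2$, where

$$a_1=\frac2r-\frac{nmy}r+\frac{nm}y,\qquad a_2=\frac{\sinh y}y\cosh^{n-1}y.$$

Here $a_1$ decreases, while $a_2$ is positive and increases. If the claim failed, there would be a local maximum $y_1$ and a local minimum $y_2>y_1$ with $p(y_1)>p(y_2)$. Then

$$(pa_1)(y_2)\ge a_2(y_2)>a_2(y_1)\ge(pa_1)(y_1).$$

This is impossible, because it forces $a_1(y_1)>a_1(y_2)>0$.

Finally, $2g''=y\,(m^2)'$ and $g'\ge0$ on $[0,\infty)$. Integration by parts gives

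$$\int_0^\infty(m^2)'\,yp\,e^{-y^2/2r}dy=\int_0^\infty2g'\Big(\frac{yp}r-p'\Big)e^{-y^2/2r}dy\le\frac2r\int_0^\infty g'\,yp\,e^{-y^2/2r}dy.$$

So the bracket in (B1) is nonnegative, and $x'(q)>0$. ∎

## References

1. G. Parisi and T. Rizzo, *Phase diagram and large deviations in the free-energy of mean-field spin-glasses*, Phys. Rev. B 79, 134205 (2009).
2. M. Talagrand, *Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis*, J. Stat. Phys. 126 (2007).
3. H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, *One-sided large deviations for the ground-state energy of spin glasses*, arXiv:2603.06368.
4. J. Boursier, *Large deviations for the maximum of the generalized TAP free energy*, arXiv:2607.29330.
5. Y. R. Pei, *Upper deviations of the Sherrington–Kirkpatrick free energy: the fifth-order law and the onset of constrained Parisi measures*, arXiv:2610.06480.
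6. P. M. Aronow and P. Lopatto, *Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model*, arXiv:2609.09103.
7. Y. R. Pei, *TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses*, arXiv:2610.06490.
8. H.-B. Chen, V. Issa and J.-C. Mourrat, *Free energy of non-convex multi-species spin glasses with centered Ising spins*, arXiv:2606.16636.
9. E. Subag, *Free energy landscapes in spherical spin glasses*, Duke Math. J. 173 (2024).
10. W.-K. Chen, D. Panchenko and E. Subag, *The generalized TAP free energy*, Comm. Pure Appl. Math. 76 (2023).
11. D. Belius, *High temperature TAP upper bound for the free energy of mean field spin glasses*, arXiv preprint (2022).
12. A. Auffinger and W.-K. Chen, *The Parisi formula has a unique minimizer*, Comm. Math. Phys. 335 (2015).
13. A. Jagannath and I. Tobasco, *A dynamic programming approach to the Parisi functional*, Proc. Amer. Math. Soc. 144 (2016).
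14. M. Talagrand, *The Parisi formula*, Ann. of Math. 163 (2006).
15. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer (1998).
16. G. Paouris and P. Valettas, *A Gaussian small deviation inequality for convex functions*, Ann. Probab. 46 (2018).
17. S. Chatterjee, *Superconcentration and Related Topics*, Springer (2014).
18. M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I, Springer (2011).
19. G. Ben Arous, A. Dembo and A. Guionnet, *Aging of spherical spin glasses*, Probab. Theory Related Fields 120 (2001).
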